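# A short convergence proof for inexact Newton-like methods under an average Lipschitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Singh's semilocal convergence theorem for an inexact Newton-like method applied to $F(x)+G(x)=0$ in Banach spaces. Here $F'$ satisfies an average Lipschitz condition, $G$ is Lipschitz, the residuals are controlled quadratically, and a scalar majorizing function has a zero. The proof is one induction in which each residual is compared with the step of the scalar sequence. It needs neither a lower bound for the actual step nor a separate study of that sequence, and it allows smaller constants. Convergence under the $\gamma$-Lipschitz condition is obtained as a corollary.

*MSC:* 47J25, 49M15, 65J15

*Keywords:* Nonlinear operator equation; Inexact Newton-like method; Majorizing sequence; Average Lipschitz condition

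## 1. Introduction

In what follows, $X$ and $Y$ denote Banach spaces, $D\subseteq X$ is open and convex, and $B(X,Y)$ is the space of bounded linear operators. The open and closed balls of radius $r$ about $x$ are written $B_r(x)$ and $B_r[x]$. We write $F'_x$ for the Fréchet derivative of $F$ at $x$, and $\mathbb N_0=\{0,1,2,\dots\}$.

Kantorovich's theorem [1] proves the convergence of Newton's method by comparison with a scalar iteration. Wang [2] extended it to derivatives satisfying a Lipschitz condition with $L$ average. The inexact Newton methods of Dembo et al. [3] allow a residual in each linear equation. Shen and Li [4,5] gave criteria of Kantorovich and Smale type for these methods, and further semilocal results are due to Xu et al. [6] and Argyros and George [7].

Another line of work, including Zabrejko and Nguen [8] and Chen and Yamamoto [9], concerns the equation

$$T(x):=F(x)+G(x)=0, \tag{1}$$

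where $F:D\to Y$ is Fréchet differentiable and $G:D\to Y$ is continuous. Singh [10] (see also [11]) combined the two settings in the following method.

**Algorithm 1.1.** Let $A(x)\in B(X,Y)$ approximate $F'_x$ for $x\in D$, and choose $x_0\in D$ with $A(x_0)$ invertible. Given $x_n$ and a residual $r_n\in Y$, put

$$x_{n+1}=x_n+s_n,\qquad A(x_n)s_n=-T(x_n)+r_n. \tag{2}$$

The residuals are subject to the control

$$\|A(x_0)^{-1}r_n\|\le\eta_n\|A(x_0)^{-1}T(x_n)\|^2,\qquad \eta_n\ge0,\quad \eta:=\sup_n\eta_n<\infty. \tag{3}$$

On a ball $B_r(x_0)\subseteq D$, the derivative is assumed to satisfy

$$\|A(x_0)^{-1}(F'_y-F'_x)\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|y-x\|}L(u)\,du\quad\text{if }\|x-x_0\|+\|y-x\|<r, \tag{4}$$

where $L$ is positive and nondecreasing. This is condition (11) of [10] as it is used there. (The ball containing $y$ is misprinted in [10] with centre $x_0$ in place of $x$.)

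Our purpose is to simplify the proof of the main result of [10], Theorem 3.4. The original proof quotes two scalar lemmas from [6] and then runs an induction on five estimates. To handle $r_n$, it first bounds $T(x_n)$ in terms of the actual step $s_n$.

The simplest related argument that we know is the proof of Kantorovich's theorem by Ferreira and Svaiter [12,13], which treats exact Newton steps. From it we take the idea of propagating only a bound on $\|x_n-x_0\|$ and a bound on the function value. Their extension to inexact steps [14] concerns a linear residual control and uses a two-parameter scalar recursion. We show that under (3) no second parameter is needed. The majorant of $T(x_n)$ is at most its initial value and at most the next scalar step, and these two facts settle the residual in one line, namely (12) below.

Section 2 fixes the hypotheses. Section 3 contains the proof and recovers [10, Theorem 3.4] with its original constants. Section 4 treats the $\gamma$-Lipschitz condition and ends with two examples.

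## 2. Preliminaries

Let $B_r(x_0)\subseteq D$, and let $L$ and $L_0$ be positive nondecreasing integrable functions on $[0,r]$. Let $K,\delta\ge0$ and $\beta>0$, and put $\kappa=K+\delta$. We use the following conditions, for $x,y\in B_r(x_0)$:

- **(H1)** $\|A(x_0)^{-1}(A(x)-A(x_0))\|\le\int_0^{\|x-x_0\|}L_0(u)\,du$;
- **(H2)** $\|A(x_0)^{-1}(G(x)-G(y))\|\le K\|x-y\|$;
- **(H3)** $\|A(x_0)^{-1}(A(x)-F'_x)\|\le\delta$;
- **(H4)** $\|A(x_0)^{-1}T(x_0)\|\le\beta$.

Let $c$ and $\sigma$ be constants such that

- **(H5)** $c\ge1+\eta\beta$ and $\sigma\ge\eta/c$;
- **(H6)** $cL_0\le cL+2\sigma$ on $[0,r]$, which holds in particular if $L_0\le L$.

The majorizing functions and sequence have the same form as in [10], which follows [6]:

$$\begin{aligned}
\varphi(t)&=c\beta-(1-c\kappa)t+\sigma t^2+c\int_0^tL(u)(t-u)\,du,\\
\psi(t)&=c\beta-t+c\int_0^tL_0(u)(t-u)\,du,
\end{aligned} \tag{5}$$

$$t_0=0,\qquad t_{n+1}=t_n-\frac{\varphi(t_n)}{\psi'(t_n)},\quad n\in\mathbb N_0. \tag{6}$$

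Thus

$$\varphi'(t)=-1+c\kappa+2\sigma t+c\int_0^tL(u)\,du,\qquad \psi'(t)=-1+c\int_0^tL_0(u)\,du. \tag{7}$$

In particular, $\varphi$ is strictly convex and $\psi'\ge-1$.

Apart from calculus, we need only the Banach lemma, which follows from the series $M^{-1}=\sum_{k\ge0}(I-M)^k$.

**Lemma 2.1.** *If $M\in B(X,X)$ and $\|I-M\|\le1-a$ with $a>0$, then $M$ is invertible and $\|M^{-1}\|\le1/a$.*

## 3. Semilocal convergence under the average Lipschitz condition (4)

Multiplying $F$, $G$, $A(x)$ and $r_n$ on the left by $A(x_0)^{-1}$ changes neither the iterates nor the hypotheses. In the proofs we therefore take $Y=X$ and $A(x_0)=I$.

We begin with Taylor's formula for $T$ and for $\varphi$. Comparisons of this kind are standard (see [2,14]).

**Lemma 3.1.** *Assume (4), (H2), (H3) and (H6). For $t,d\ge0$ with $t+d<r$, put*

$$E(t,d)=\kappa d+\int_0^d\!\int_t^{t+v}L(u)\,du\,dv.$$

*Then:*

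(a) $\|A(x_0)^{-1}(T(x+s)-T(x)-A(x)s)\|\le E(t,d)$ *whenever* $\|x-x_0\|\le t$ *and* $\|s\|\le d$;

(b) $\varphi(t+d)\ge\varphi(t)+\psi'(t)d+\sigma d^2+cE(t,d)$.

**Proof.** (a) By (4), $F'$ is continuous on $B_r(x_0)$, so

$$T(x+s)-T(x)-A(x)s=[G(x+s)-G(x)]+(F'_x-A(x))s+\int_0^1(F'_{x+\tau s}-F'_x)s\,d\tau.$$

The first two terms have norms at most $Kd$ and $\delta d$. Since $L$ is positive and nondecreasing, (4) bounds the norm of the integrand by $d\int_t^{t+\tau d}L(u)\,du$. Now substitute $v=\tau d$.

(b) By (7),

$$\varphi'(t+v)-\psi'(t)=2\sigma v+c\kappa+c\int_t^{t+v}L(u)\,du+\int_0^t\big(2\sigma+cL(u)-cL_0(u)\big)\,du.$$

The last integral is nonnegative by (H6). Drop it and integrate over $v\in[0,d]$. □

**Theorem 3.2.** *Assume (3), (4) and (H1)–(H6). Suppose that $\varphi$ has a zero in $(0,r)$, and let $t^*$ be the smallest one. Then $\{t_n\}$ is well defined and increases strictly to $t^*$. The iterates of Algorithm 1.1 are well defined, lie in $B_{t^*}[x_0]$, and converge to a solution $x^*\in B_{t^*}[x_0]$ of (1). For every $n\in\mathbb N_0$,*

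$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x^*-x_n\|\le t^*-t_n,\qquad c\|A(x_0)^{-1}T(x_n)\|\le\varphi(t_n). \tag{8}$$

**Proof.** We show by induction that $t_n$ and $x_n$ are defined and satisfy

$$\|x_n-x_0\|\le t_n<t^*,\qquad c\|T(x_n)\|\le\varphi(t_n). \tag{9}$$

For $n=0$ this follows from (H4). Assume (9), and write $t=t_n$, $h=\|T(x_n)\|$ and $a=-\psi'(t)\le1$.

*Step I. The scalar step.* We have $\varphi>0$ on $[0,t^*)$, $\varphi(t^*)=0$ and $E(t,t^*-t)>0$. Lemma 3.1(b) with increment $t^*-t$ therefore gives $0<\varphi(t)<a(t^*-t)$. Hence $a>0$, so $t_{n+1}$ is defined, and $d:=t_{n+1}-t_n=\varphi(t)/a$ satisfies

$$0<\varphi(t)\le d<t^*-t. \tag{10}$$

By convexity, $\varphi(t)\le\max\{\varphi(0),\varphi(t^*)\}=c\beta$. Thus

$$ch\le\varphi(t)\le\min\{c\beta,\,d\}. \tag{11}$$

*Step II. The step in $X$.* From (3), (11) and (H5),

$$\|r_n\|\le\eta\beta h\le(c-1)h,\qquad c\|r_n\|\le\frac{\eta}{c}(ch)^2\le\sigma d^2. \tag{12}$$

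By (H1) and $c\ge1$, we have $\|I-A(x_n)\|\le1-a$. Lemma 2.1 shows that $s_n$ is defined and

$$\|s_n\|\le\frac{h+\|r_n\|}{a}\le\frac{ch}{a}\le\frac{\varphi(t)}{a}=d. \tag{13}$$

So $\|x_{n+1}-x_0\|\le t_{n+1}<t^*$. Since $T(x_n)+A(x_n)s_n=r_n$ and $\varphi(t)+\psi'(t)d=0$, Lemma 3.1(a), (12) and Lemma 3.1(b) give, in turn,

$$c\|T(x_{n+1})\|\le c\|r_n\|+cE(t,d)\le\sigma d^2+cE(t,d)\le\varphi(t_{n+1}).$$

This closes the induction.

*Step III. The limit.* By (10), $\{t_n\}$ is strictly increasing and bounded by $t^*$, and $0<\varphi(t_n)\le t_{n+1}-t_n\to0$. Its limit is thus a zero of $\varphi$, and so equals $t^*$. By (13), $\|x_m-x_n\|\le t_m-t_n$ for $m\ge n$. Hence $\{x_n\}$ converges to some $x^*$ with $\|x^*-x_n\|\le t^*-t_n$, and in particular $x^*\in B_{t^*}[x_0]\subseteq D$. Finally, $c\|T(x_n)\|\le\varphi(t_n)\to0$, so $T(x^*)=0$ by continuity. □

Singh's theorem corresponds to one choice of $c$ and $\sigma$.

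**Corollary 3.3** ([10, Theorem 3.4]). *Assume (3) with $\eta<1$, (4), (H1)–(H4), $L_0\le L$, $\int_0^rL_0(u)\,du<1$ and $\sqrt\eta\,\beta\le1$. In (5) take*

$$c=1+\sqrt\eta,\qquad\sigma=\sigma_0:=\frac{\eta(1+\sqrt\eta)\big(1+\int_0^rL_0(u)\,du\big)^2}{(1-\sqrt\eta)^2}.$$

*Let $\lambda=c\beta$, suppose that $b:=1-c\kappa>0$, and put*

$$r^*=\sup\Big\{t\in(0,r):c\int_0^tL(u)\,du+2\sigma_0t\le b\Big\},\qquad b^*=br^*-\sigma_0{r^*}^2-c\int_0^{r^*}L(u)(r^*-u)\,du.$$

*If $\lambda\le\min\{1/\sqrt\eta,\,b^*\}$, then $\varphi$ has exactly one zero $t^*$ in $[0,r^*]$. If also $B_{t^*}[x_0]\subseteq B_r(x_0)$, then all conclusions of Theorem 3.2 hold.*

**Proof.** We have $\eta\beta\le\sqrt\eta$ and $\sigma_0\ge\eta\ge\eta/c$, which gives (H5), and $L_0\le L$ gives (H6). By (7), $\varphi$ decreases strictly on $[0,r^*]$, from $\lambda>0$ to $\lambda-b^*\le0$. It therefore has exactly one zero $t^*$ there, and this is its smallest positive zero. The inclusion of balls gives $t^*<r$ (the trivial space $X=\{0\}$ is excluded in [10], where $T(x_0)\ne0$). So Theorem 3.2 applies. □

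**Remark 3.4.**

(1) The proof in [10] controls $r_n$ through the reverse estimate

$$\|A(x_0)^{-1}T(x_n)\|\le\frac{1+\int_0^rL_0(u)\,du}{1-\sqrt\eta}\,\|s_n\|,$$

whose square accounts for the form of $\sigma_0$. Here it is replaced by $\varphi(t_n)\le t_{n+1}-t_n$, which says only that $0<-\psi'(t_n)\le1$. The analogous scalar inequality appears in the proof of [14, Lemma 4.2], where it bounds the second parameter.

(2) Lemma 3.1(b) is used twice. With increment $t^*-t_n$, it keeps the scalar sequence below $t^*$ (compare [13, Proposition 3]) and yields the invertibility of $A(x_n)$. With increment $t_{n+1}-t_n$, it closes the induction. The scalar lemmas of [6] and the auxiliary ratio estimates of [10, Lemma 3.3] are not needed.

(3) The assumptions $\int_0^rL_0(u)\,du<1$ and $\lambda\le1/\sqrt\eta$ in Corollary 3.3 were not used, and $\eta<1$ serves only in the choice of $\sigma_0$.

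The smaller constants allowed by (H5) give an explicit criterion of Kantorovich type. For $\eta=\delta=0$ it is the criterion of [10, Corollary 3.8].

**Corollary 3.5.** *Assume (3), (4) and (H1)–(H4), with $L=L_0$ constant. Take $c=1+\eta\beta$ and $\sigma=\eta/c$. Suppose that*

$$b:=1-c\kappa>0,\qquad\Delta:=b^2-4\eta\beta-2c^2L\beta\ge0,\qquad t^*:=\frac{2c\beta}{b+\sqrt\Delta}<r.$$

*Then all conclusions of Theorem 3.2 hold.*

**Proof.** The quadratic $\varphi(t)=c\beta-bt+(\eta/c+cL/2)t^2$ has discriminant $\Delta$ and smallest zero $t^*$. □

## 4. Semilocal convergence under the γ-Lipschitz condition

Let $0<\gamma_0\le\gamma$ and $r<1/\gamma$. The $\gamma$-Lipschitz setting is the case

$$L(u)=\frac{2\gamma}{(1-\gamma u)^3},\qquad L_0(u)=\frac{2\gamma_0}{(1-\gamma_0u)^3}. \tag{14}$$

**Corollary 4.1.** *Assume (3), (4) and (H1)–(H4) with the functions (14). Let $c\ge1+\eta\beta$, $\hat c\ge c+\eta/(c\gamma)$ and $b:=1-c\kappa>0$, and put*

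$$\varphi_\gamma(t)=c\beta-bt+\frac{\hat c\gamma t^2}{1-\gamma t},\qquad\psi_{\gamma_0}(t)=c\beta-t+\frac{\hat c\gamma_0t^2}{1-\gamma_0t}.$$

*If $c\beta\gamma\le b+2\hat c-2\sqrt{\hat c(\hat c+b)}$, then $\varphi_\gamma$ has a smallest zero $t^*$ in $(0,1/\gamma)$. If also $t^*<r$, then the conclusions of Theorem 3.2 hold with $\varphi_\gamma,\psi_{\gamma_0}$ in place of $\varphi,\psi$.*

**Proof.** We have $\varphi_\gamma(0)>0$, while at $\rho=\gamma^{-1}\big(1-\sqrt{\hat c/(\hat c+b)}\big)$,

$$\gamma\varphi_\gamma(\rho)=c\beta\gamma-b-2\hat c+2\sqrt{\hat c(\hat c+b)}\le0.$$

So $t^*$ exists. Put

$$\sigma=(\hat c-c)\gamma,\qquad\tilde L=\frac{\hat cL-2\sigma}{c},\qquad\tilde L_0=\frac{\hat cL_0}{c}.$$

Both functions are nondecreasing. Moreover $\tilde L_0\ge L_0$, and $\tilde L\ge L$ because $L\ge2\gamma$. Hence (4) and (H1) hold for $\tilde L$ and $\tilde L_0$. Conditions (H5) and (H6) hold since $\sigma\ge\eta/c$ and $c\tilde L_0\le\hat cL=c\tilde L+2\sigma$.

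Finally, $\int_0^tL(u)(t-u)\,du=\gamma t^2/(1-\gamma t)$, and likewise for $L_0$. The functions (5) built from $\sigma,\tilde L,\tilde L_0$ are therefore $\varphi_\gamma$ and $\psi_{\gamma_0}$, and Theorem 3.2 applies. □

**Remark 4.2.** For $\eta<1$ and $\sqrt\eta\,\beta\le1$, one may take

$$c=1+\sqrt\eta,\qquad\hat c=c+\frac{\sqrt2\,\eta c}{\gamma(1-\sqrt\eta)^2}.$$

This gives the convergence assertion of [10, Theorem 4.6], with the requirement $t^*<r$ made explicit. That theorem, which is stated without proof, also asserts quadratic rates such as $\|x_{n+1}-x_n\|\le\theta^{2^{n-1}}\|x_n-x_{n-1}\|$, where $\theta<1$ when the criterion is strict. We do not claim these rates, and the next example shows that they can fail when $\kappa>0$.

In both examples, $X=Y=D=\mathbb R$, $x_0=0$, $A(x)=1$ and $F(x)=x-\beta$.

**Example 4.3.** Take $G(x)=x/4$, $\eta=0$, $K=\delta=1/4$, $\gamma=\gamma_0=1$, $\beta=1/100$ and $r=1/10$. Then $c=\hat c=1$ and $b=1/2$. The criterion holds strictly, since $1/100<5/2-\sqrt6$, and $t^*\approx0.021<r$. The iteration is $x_{n+1}=\beta-x_n/4$. The steps, errors and function values all shrink in modulus by exactly the factor $1/4$, so the convergence is only linear.

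The second example shows that neither bound in (H5) can be lowered in Theorem 3.2.

**Example 4.4.** Take $G=0$, $K=\delta=0$, $L=L_0\equiv\varepsilon$ and $0<4\eta\beta<1$. For $c\ge1$ and $0\le\sigma\le\eta/c$, the function $\varphi$ has a zero in $(0,r)$ if $\varepsilon>0$ is small and $r$ is large. The admissible residual $r_0=\eta\beta^2$ gives

$$x_1=(1+\eta\beta)\beta,\qquad t_1=c\beta,\qquad c|T(x_1)|=c\eta\beta^2,\qquad\varphi(t_1)=(\sigma+c\varepsilon/2)c^2\beta^2.$$

If $c<1+\eta\beta$, the first estimate in (8) fails at $n=0$. If $\sigma<\eta/c$ and $\varepsilon$ is small, the third fails at $n=1$.

## 5. Conclusions

Singh's theorem under the average Lipschitz condition follows from Taylor's formula, the Banach lemma and one induction of Ferreira–Svaiter type. The simplification comes from measuring the residual against the scalar step. The same argument replaces the constants $1+\sqrt\eta$ and $\sigma_0$ by any $c\ge1+\eta\beta$ and $\sigma\ge\eta/c$, and these bounds are the best possible for the estimates (8).
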